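\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bh}{\widehat B}
\newcommand{\ball}{\mathsf{B}}
\newcommand{\prof}{\mathbf{a}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
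\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}

\begin{document}

\title{A Sharp Dimension Threshold for Botnet Localization in Sparse Random Geometric Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the dimension at which a botnet in a sparse random geometric network can no longer be located. A fraction $\gamma$ of the $n$ vertices are genuine: they are uniform points on the $d$-dimensional torus, joined when their Euclidean distance is small. The others are bots, which attach independently with the same edge probability $p$. We assume that the parameters are known, that the mean degree $\mu$ lies between $1$ and $n^{c_0}$ for a small absolute constant $c_0>0$, and that $d/\log^2n\to\infty$. Put $d_*=(90/\pi^4)\,\mu\log(1/p)$ and fix $\eps>0$. If $d\geq(1+\eps)\gamma d_*$, every rule flags the members of a uniformly chosen botnet and the genuine vertices at asymptotically the same rate. If $d\leq(1-\eps)\gamma^2d_*$, a randomized polynomial-time algorithm recovers the botnet exactly with probability tending to one. If $d\leq(1-\eps)\gamma d_*$ and $d/\log^3n\to\infty$, an exhaustive search does so. Thus localization passes from perfect to useless at $\gamma d_*$, and for botnets of size $o(n)$ this threshold is reached in polynomial time. The converse rests on an entropy contraction inequality for high-dimensional balls with an asymptotically sharp constant. The algorithm replaces triangles by signed cycles of logarithmic length.
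\end{abstract}

\maketitle

\section{Introduction}
In a random geometric graph, the vertices are random points and edges join pairs that lie close together \cite{penrose}. When the points are feature vectors, the dimension may be large, and the graph then retains less of the geometry. Bubeck, Ding, Eldan, and R\'acz asked when the graph as a whole can still be told apart from an Erd\H{o}s--R\'enyi graph \cite{bder}. We ask when it still shows which of its vertices obey the geometry.

The setting is the botnet model of Bet, Bogerd, Castro, and van der Hofstad \cite{bet}. Genuine vertices form a geometric graph on the torus $\TT^d$, while $k$ bots attach at random with the same edge probability $p$. Bet et al.\ found optimal detection conditions in fixed dimension, and their simulations show the power of their tests falling quickly as $d$ grows. Di Persio, Bet, and Outaleb proved that the local clustering coefficient identifies every bot when $d$ is fixed, $k=o(n)$, and the mean degree satisfies $\mu/\log n\to\infty$ \cite{source}. These results leave open whether a large dimension defeats only the known statistics or every possible method.

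We answer this question for $1\leq\mu\leq n^{c_0}$ and $d/\log^2n\to\infty$, where $c_0>0$ is a small absolute constant and the parameters are known. Write $\gamma=1-k/n$ and $d_*=(90/\pi^4)\mu\log(1/p)$. Above $(1+\eps)\gamma d_*$, a suspected vertex cannot be tested with nonvanishing advantage, even if all other labels are revealed. Below $(1-\eps)\gamma d_*$, all labels can be recovered without error, provided $d/\log^3n\to\infty$. Below $(1-\eps)\gamma^2d_*$, this can be done in polynomial time, without the last proviso. The botnet size is arbitrary. In particular, if $k=o(n)$ and $\log n\ll\mu\leq n^{c_0}$, there is an all-or-nothing transition at $d_*$ with no computational gap. Local clustering cannot see this transition, because in our range almost no vertex lies in a triangle.

Most work in high dimension concerns the sphere. Liu, Mohanty, Schramm, and Yang \cite{lmsy} and Du, Mao, Sun, Wu, and Xu \cite{du} compare the neighborhood of one vertex with an independent one, as we do. The latter paper proves indistinguishability from the Erd\H{o}s--R\'enyi graph for $d\gg(\mu\log(1/p))^3$ and polynomial $\mu$. On the torus, signed triangles detect the geometry up to dimensions of order $\mu^3$ \cite{baguley}, so our converse must work far inside the region where geometry is visible. On the sphere, Mao and Zhang exclude consistent estimation of latent inner products for $d\gtrsim\mu\log(1/p)$ \cite{maozhang}, and Fernandez and Zhu achieve it up to a factor $\log n$ below that scale \cite{fz}. Bok, Li, and Yu \cite{bly} and Silber, Oren-Loberman, and Huleihel \cite{soh} study the detection of a geometric graph planted in an Erd\H{o}s--R\'enyi graph; the scale $\gamma^2\mu\log(1/p)$ appears in the analysis of long cycles in \cite{bly}. Thresholds proportional to $\gamma$ and $\gamma^2$ were derived by the replica method for a Gaussian relative of our problem, jointly sparse principal component analysis of large rank \cite{lkz}. We know of no earlier sharp dimension threshold for botnet localization.

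The converse adapts information contraction on trees \cite{ekps} and the pinning method \cite{montanari}. Both normally use independent edge noise, which a distance threshold does not provide. We prove two substitutes: a sharp entropy contraction for convolution with a ball, and a decoupling lemma for the edges at one vertex. The algorithm uses self-avoiding paths and color coding, as in community detection \cite{mns,hs,ayz}, followed by a step that turns a weak estimate of the geometry into exact labels. The exhaustive search uses reverse hypercontractivity \cite{mos} in place of a blowing-up lemma, an idea found in \cite{lvv}.

\section{Main results}
Let $V_n=\{1,\ldots,n\}$. Identify $\TT^d=\RR^d/\ZZ^d$ with $[-\frac12,\frac12)^d$, and write $|x|$ for the Euclidean norm of this representative. Let $X_1,\ldots,X_n$ be independent uniform points, and choose $r$ so that $\ball_x=\{y:|x-y|\leq r\}$ has volume $p$. Given a botnet $B\subset V_n$, two vertices $u,w\notin B$ are adjacent when $|X_u-X_w|\leq r$. Each pair that meets $B$ is an edge with probability $p$, independently of everything else. Only the graph is observed. Its law is $P_B$, and $P_0=P_\varnothing$. Write $A$ for its adjacency matrix, $\bar A_{uw}=A_{uw}-p$, and $N(v)$ for the neighborhood of $v$. Let $\calB_{n,k}$ be the family of $k$-subsets of $V_n$, where $1\leq k\leq n-1$.

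The parameters $p,d,k$ depend on $n$ and are known. Put
$$
\mu=(n-1)p,\qquad L=\log\frac1p,\qquad \gamma=1-\frac kn,\qquad d_*=\frac{90}{\pi^4}\,\mu L.
$$
Throughout the paper we assume
\begin{equation}\label{eq:standing}
1\leq\mu\leq n^{c_0},\qquad d/\log^2n\longrightarrow\infty .
\end{equation}
Here $c_0=c_1/100$, and $c_1\in(0,1)$ is the absolute constant of Lemma \ref{app:balls}. In particular $L\asymp\log n$. Inequalities are asserted for all sufficiently large $n$, and $\eps\in(0,1)$ is fixed. The constants $c,C>0$ are absolute up to the end of the proof of Theorem \ref{thm:nothing} and in the appendix. Elsewhere they may depend on fixed parameters. The three main statements are Theorems \ref{thm:nothing}, \ref{thm:poly}, and \ref{thm:all}.

\paragraph{The connection kernel.}
Let $K=\one_{\ball_0}/p$, with Fourier coefficients $\widehat K(\xi)$, $\xi\in\ZZ^d$. Define
$$
\lambda=\widehat K(1,0,\ldots,0),\qquad \sigma=\lambda^2\sqrt d,\qquad
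\Gamma(x)=\frac1{\sqrt d}\sum_{l=1}^d\sum_{j\neq0}\frac{e^{2\pi ijx_l}}{j^4}.
$$
The number $\lambda$ depends only on $(d,p)$, and we treat it as known. Since $\Gamma$ is a normalized sum of independent bounded centered variables, $\|\Gamma\|_2^2<2.1$, $\|\Gamma\|_4\leq C$, and $|\Gamma|\leq3\sqrt d$. For a probability density $f$ on a torus, put
$$
\Ent f=\int f\log f=\int\phi(f),\qquad \phi(u)=u\log u-u+1 .
$$
We compare $K$ with product kernels. For complex $|\zeta|\leq1$ and real $a>0$, let
$$
Z(\zeta)=\int_{\TT}e^{-\zeta t^2}dt,\qquad w_\zeta(t)=\frac{e^{-\zeta t^2}}{Z(\zeta)},\qquad W_\zeta=w_\zeta^{\otimes d},\qquad
\theta_a(\xi)=\prod_{l:\,\xi_l\neq0}\frac{a}{\xi_l^2}.
$$

\begin{proposition}\label{prop:kernel}
There are $\beta=\beta_n>0$ with $\beta^2\sim360L/d$ and a small absolute constant $\omega_0>0$ such that the following hold with $W=W_\beta$.

(i) $K\leq\Lambda W$, where $\Lambda=e^{\beta r^2}Z(\beta)^d/p\asymp\sqrt L$.

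(ii) $|\widehat W_\zeta|\leq\theta_{C|\zeta|}$ for $|\zeta|\leq\frac12$. Moreover, writing $\zeta=\beta+i\omega$ with $|\omega|\leq\omega_0$,
\begin{equation}\label{eq:mixture}
K-W=\int_{-\omega_0}^{\omega_0}(W_\zeta-W)\chi(\omega)\,d\omega+E,\qquad
|\widehat W_\zeta-\widehat W|\leq\frac{|\omega|}{|\zeta|}\,\theta_{C|\zeta|}\one_{\xi\neq0},
\end{equation}
where $|\chi(\omega)|\leq C\sqrt d\,e^{-cd\omega^2}$ and $\sup|\widehat E|\leq e^{-cd}$.

(iii) $\lambda=\max_{\xi\neq0}|\widehat K(\xi)|$, and
$$
\lambda^2\sim\frac{90L}{\pi^4d},\qquad \sigma\to0,\qquad \|K*K-1-\sigma\Gamma\|_2=o(\sigma).
$$
In particular $np\lambda^2\sim d_*/d$.
\end{proposition}

\begin{proof}
For uniform $t\in\TT$, the variable $t^2$ has mean $1/12$ and variance $1/180$. The central limit theorem and Hoeffding's inequality give $\sqrt d\ll d/12-r^2\leq C\sqrt{dL}$. Define $\beta$ by $\int t^2w_\beta=r^2/d$. Then $\beta\to0$ and $\beta\sqrt d\to\infty$. Put
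$$
a_j(\omega)=\int_{\TT}w_\beta(t)e^{-i\omega t^2-2\pi ijt}\,dt .
$$
Taylor expansion gives $|a_0(\omega)|\leq e^{-c\omega^2}$ for $|\omega|\leq\omega_0$. Van der Corput's lemma gives $\sup_j|a_j(\omega)|\leq C|\omega|^{-1/2}$. Also $\sup_j|a_j(\omega)|\leq1-c$ for $|\omega|\geq\omega_0$. Indeed, it suffices to check this at $\beta=0$ on a compact range of $\omega$. There $a_j\to0$ uniformly as $|j|\to\infty$, and each $|a_j|$ is less than one because the phase is not constant.

By these bounds and Fourier inversion, the local central limit theorem holds for $|x|^2$ under $W$. Its density is therefore at most $C/\sqrt d$, and at least $c/\sqrt d$ on $[r^2-\sqrt d,r^2]$. Now
$$
K(x)=\Lambda W(x)\psi(r^2-|x|^2),\qquad \psi(s)=e^{-\beta s}\one_{s\geq0}.
$$
Integrating gives $\Lambda\asymp\beta\sqrt d$. Hence $L=\log\Lambda+d\Ent w_\beta\sim d\beta^2/360$, which proves (i).

By Plancherel's theorem,
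$$
\widehat K(\xi)=\frac{\Lambda}{2\pi}\int_{\RR}\frac{e^{i\omega r^2}}{\beta+i\omega}\prod_{l=1}^da_{\xi_l}(\omega)\,d\omega .
$$
The range $|\omega|>\omega_0$ contributes at most $e^{-cd}$, uniformly in $\xi$. On the remaining range the product equals $a_0(\omega)^d\widehat W_\zeta(\xi)$. Set $\chi=\Lambda e^{i\omega r^2}a_0^d/(2\pi\zeta)$. Taking $\xi=0$ shows that $\int\chi=1+O(e^{-cd})$, and the first part of \eqref{eq:mixture} follows.

For $j\neq0$, the coefficient $\widehat w_\zeta(j)$ is analytic in $\zeta$ and vanishes at $\zeta=0$. Two integrations by parts bound it by $C/j^2$ for $|\zeta|\leq1$. Its derivative is thus at most $C/j^2$ for $|\zeta|\leq\frac12$. This gives the remaining bounds in (ii), by the product rule and the inequality $s\leq2^s$ for the number $s$ of nonzero coordinates of $\xi$. Since $\int t^2\cos(2\pi jt)\,dt=(-1)^j/(2\pi^2j^2)$, we also have, uniformly in $j\neq0$,
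\begin{equation}\label{eq:what}
\widehat w_\beta(j)=(1+O(\beta))\,\frac{(-1)^{j+1}\beta}{2\pi^2j^2}.
\end{equation}

By \eqref{eq:mixture}, $\sup|\widehat K-\widehat W|\leq C/\sqrt d=o(\beta)$. Together with \eqref{eq:what} and symmetry, this proves the claims about $\lambda$. Then $\sigma^2\asymp\beta^4d\asymp L^2/d\to0$. Next, $\sum_{\xi\neq0}\theta_a(\xi)^4\leq3a^4d\,e^{3a^4d}$. Also $\|E\|_2\leq e^{o(d)}$, because $\|K\|_2=p^{-1/2}$, $|\chi W_\zeta|\leq C\sqrt d\,W$, and $\|W\|_2\leq e^{C\beta^2d}$. Hence $\|\widehat E\|_{\ell^4}\leq e^{-cd}$. For small $\omega_0$, \eqref{eq:mixture} now gives
$$
\|\widehat K-\widehat W\|_{\ell^4}\leq Cd^{-1/4}=o(\sqrt\sigma).
$$
As $\sum_{\xi\neq0}\widehat W^4\leq C\sigma^2$, it follows that $\|K*K-W*W\|_2=o(\sigma)$. Finally, $\|W*W-1-\sigma\Gamma\|_2=o(\sigma)$. This follows from \eqref{eq:what} at frequencies with one nonzero coordinate, and the other frequencies contribute $O(\sigma^4)$ to the squared norm.
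\end{proof}

Convolution with $K$ contracts variance by the factor $\lambda^2$. We now show that it contracts entropy at the same rate, although $K$ is far from a product kernel.

\begin{proposition}[Entropy contraction]\label{prop:sdpi}
For every probability density $f$ on $\TT^d$,
$$
\Ent(K*f)\leq(1+\eps)\lambda^2\Ent f+p .
$$
\end{proposition}

\begin{proof}
It suffices to obtain a factor $\eta=(1+C\eps)\lambda^2$, where $C$ may change from line to line. Put $t_1=\sqrt{\log L}/\beta^2$ and $t_2=L^{1/10}/\beta^2$, so that $L\ll t_1\leq t_2\ll d$.

\emph{Step 1: all densities.} Let $g$ be a density on $\TT$. Since $|w_\beta*g-1|\leq\beta$, equation \eqref{eq:what} and Lemma \ref{app:quoted}(i) give
$$
\Ent(w_\beta*g)\leq\frac{\|w_\beta*g-1\|_2^2}{2(1-\beta)}\leq(1+o(1))\lambda^2\sum_{j\geq1}\frac{|\widehat g(j)|^2}{j^4}\leq(1+o(1))\lambda^2\Ent g .
$$
For any other density $\rho$ on $\TT$, Lemma \ref{app:phi}(ii) and data processing then give
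$$
\Ent(\rho*g)\leq\eta\Ent g+C_\eps\KL(\rho\|w_\beta).
$$
Let $X$ and $U$ be independent, with densities $f$ and $K'$ on $\TT^d$. Let $f_l$ and $\rho_l$ be the conditional densities of their $l$th coordinates given the preceding ones. The chain rule and convexity give $\Ent(K'*f)\leq\sum_l\Exp\Ent(\rho_l*f_l)$. A second use of the chain rule bounds this by $\eta\Ent f+C_\eps\KL(K'\|W)$. Taking $K'=W$ and $K'=K$, we obtain
\begin{equation}\label{eq:step1}
\Ent(W*f)\leq\eta\Ent f,\qquad \Ent(K*f)\leq\eta\Ent f+C_\eps\log L .
\end{equation}

\emph{Step 2: densities $f\leq e^t$ with $t=2t_1$.} By \eqref{eq:mixture}, Lemma \ref{app:level}, and $t=o(d)$,
$$
\|K*f-W*f\|_2\leq\Bigl(C\int|\omega|e^{C|\zeta|^2t}|\chi|\,d\omega+e^{-cd}\Bigr)\sqrt{\Ent f}
\leq\frac{Ce^{C\beta^2t}}{\sqrt d}\sqrt{\Ent f}.
$$
The last prefactor is $o(\lambda)$. Lemma \ref{app:phi}(i) and \eqref{eq:step1} give $\Ent(K*f)\leq\eta\Ent f$.

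\emph{Step 3: densities $f\leq e^t$ with $t=2t_2$.} Put $M=\beta^2t=2L^{1/10}$, $u=K*f$, and $v=W*f$. Lemma \ref{app:level} gives $\|W_\zeta*f\|_2\leq e^{C|\zeta|^2t}$ for $|\zeta|\leq2\omega_0$. By \eqref{eq:mixture}, also $\|u\|_2\leq e^{CM}$.

For $|h|\leq1$, consider the analytic function $F(\zeta)=\int h\,(W_\zeta*f)$. It is bounded by $e^{CM}$ on the disc $|\zeta-\beta|\leq\beta$, and by one on the real diameter of this disc. In each half-disc, the harmonic measure of the arc is at most $C/M$ at points within $\beta/M$ of the center. Since $\log|F|$ is subharmonic, $|F|\leq C$ at these points. The Schwarz lemma gives
$$
|F(\beta+i\omega)-F(\beta)|\leq CM|\omega|/\beta\qquad\text{for }|\omega|\leq\beta/M .
$$
In \eqref{eq:mixture}, larger values of $|\omega|$ contribute at most $Ce^{CM-cL/M^2}$, and $E$ contributes at most $e^{t-cd}$. Hence $\|u-v\|_1\leq CM/\sqrt L$.

Now take $M'=\log\int u(1+u)\leq CM$ and $h=\min\{\log(1+u),M'\}$. Since $\log(1+u)-h\leq(1+u)e^{-M'}$, the variational formula for entropy gives
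$$
\Ent u\leq1+\int uh\leq1+\frac{CM^2}{\sqrt L}+\Ent v+\log\int e^h\leq\eta\Ent f+2 .
$$

\emph{Step 4: decomposition.} Write a general density as $f=\alpha_1f_1+\alpha_2f_2+\alpha_3f_3$. Here $f_1,f_2,f_3$ are its normalized restrictions to the sets where $\log f$ lies in $[-\infty,t_1]$, $(t_1,t_2]$, and $(t_2,\infty)$. Then $\sum\alpha_i\Ent f_i=\Ent f+H(\alpha)$, where $H$ is Shannon entropy. For $i\in\{1,2\}$, either $f_i\leq e^{2t_i}$, or $\alpha_i<e^{-t_1}$, in which case we use $\Ent(K*f_i)\leq L$. Convexity and Steps 1--3 yield
$$
\Ent(K*f)\leq\eta\bigl(\Ent f+H(\alpha)\bigr)+2\alpha_2+C_\eps\alpha_3\log L+2Le^{-t_1}.
$$
We have $\Ent f\geq(t_1-1)\alpha_2+(t_2-1)\alpha_3$. Since $\lambda^2t_1\to\infty$ and $\lambda^2t_2\gg\log L$, the terms $2\alpha_2$ and $C_\eps\alpha_3\log L$ are $o(\lambda^2)\Ent f$. Finally,
$$
H(\alpha)\leq\sum_{i=2,3}\alpha_i\log\frac e{\alpha_i}\leq\eps t_1(\alpha_2+\alpha_3)+2e^{-\eps t_1}\leq2\eps\Ent f+2e^{-\eps t_1}.
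$$
The additive errors sum to less than $p$ because $t_1\gg L$.
\end{proof}

\paragraph{Above the threshold.}
Let $G$ be the geometric graph on $X_1,\ldots,X_N$, with no bots. We supply side information through independent uniform points $z_1,z_2,\ldots$, called anchors. Let $S^j\in\{0,1\}^N$ record which of the $X_u$ lie in $\ball_{z_j}$, and set
$$
\calF_t=(G,z_1,S^1,\ldots,z_t,S^t).
$$
For a given $t$, write $z=z_{t+1}$, $S=S^{t+1}$, and $S_{-1}=(S_2,\ldots,S_N)$. Let $I$ denote mutual information and $\mathsf h$ the binary entropy function.

\begin{lemma}[Decoupling]\label{lem:decouple}
Suppose $N\leq n$ and $Np\lambda^2\leq1$. Let $T=\lceil p^{-1+c_1/2}\rceil$. For some $0\leq t<T$,
$$
I(S_1;S_{-1}\mid z,\calF_t)\leq C\mu L^{3/2}p^{1+c_1/4}.
$$
\end{lemma}

\begin{proof}
Let $\calN$ be the neighborhood of vertex $1$ in $G$, and define
$$
\calH=(\calN,X_{\calN}),\qquad \calC=\bigcap_{u\in\calN}\ball_{X_u},\qquad \calC_z=\calC\cap\ball_z,\qquad q=\frac{\Vol\calC_z}{\Vol\calC}.
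$$
Given $\calH$, the point $X_1$ is uniform on $\calC$. Thus $q=\Prob(S_1=1\mid\calH,z)$ and $\Exp q=p$. For any collection $\calG$ of variables, write $\pi_{\calG}=\Prob(S_1=1\mid\calG)$.

\emph{Step 1: the neighbors do not locate $X_1$.} Given $\calN$, the vector $X_{\calN}$ has density $p^{-|\calN|}\Vol\calC$. Since $Np\leq1.1d/L$ and $d/L\gg L$, the Chernoff bound gives
\begin{equation}\label{eq:large}
\Exp\min\Bigl\{1,\frac{e^{-4d}}{\Vol\calC}\Bigr\}\leq e^{-d}+\Prob\bigl(|\calN|>3d/L\bigr)\leq p^3 .
\end{equation}
Call a set large if its volume is at least $e^{-4d}$. A ball of radius $e^{-7}\sqrt d$ has volume at most $e^{-5d}$. By Lemma \ref{app:balls}(ii), independent uniform points $x,x'$ of a large set therefore satisfy
\begin{equation}\label{eq:overlap}
\Vol(\ball_x\cap\ball_{x'})\leq p^{1+c_1}\quad\text{with probability at least }1-e^{-d}.
\end{equation}
Now $\Exp q^2$ is the expected value of this volume for $x,x'$ uniform in $\calC$. Hence $\Exp q^2\leq2p^{1+c_1}$.

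\emph{Step 2: the non-neighbors add little.} Given $\calH$ and $X_1=x$, the non-neighbors are independent and uniform outside $\ball_x$. Let $D_x$ be their joint density, and let $D_{\calC'}$ be the average of $D_x$ over $x\in\calC'$. Direct integration gives
$$
\int D_xD_{x'}\leq\exp\bigl(2N\Vol(\ball_x\cap\ball_{x'})\bigr).
$$
By \eqref{eq:overlap}, every large set $\calC'$ satisfies
$$
\|D_{\calC'}-1\|_2^2\leq e^{2Np^{1+c_1}}-1+e^{2Np-d}\leq C\mu p^{c_1}.
$$
Let $\calX=(\calN,X_2,\ldots,X_N,z_1,\ldots,z_{t+1})$. Bayes' rule gives $\pi_{\calX}=qD_{\calC_z}/D_{\calC}$, so
$$
\Exp\bigl[|\pi_{\calX}-q|\bigm|\calH,z\bigr]=q\,\|D_{\calC_z}-D_{\calC}\|_1 .
$$
If $\calC_z$ is large, so is $\calC$. Otherwise $q$ is at most the minimum in \eqref{eq:large}. It follows that $\Exp|\pi_{\calX}-q|\leq C\sqrt\mu\,p^{1+c_1/2}$.

Next reveal $O=(S_1^1,\ldots,S_1^t)$. This vector is independent of $(X_1,\ldots,X_N,z)$, hence of $(S_1,\pi_{\calX})$, and $\Prob(O\neq0)\leq Tp$. The difference $\Delta=\pi_{\calX,O}-\pi_{\calX}$ has mean zero given $\calX$, and on $\{O=0\}$ it is a function of $\calX$. Therefore $\Exp|\Delta|\leq2\Exp[|\Delta|\one_{O\neq0}]\leq4Tp^2$, and
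\begin{equation}\label{eq:piq}
\Exp|\pi_{\calX,O}-q|\leq C\sqrt\mu\,p^{1+c_1/2}.
\end{equation}

\emph{Step 3: choice of $t$.} Let $\mathcal E$ list the edges from $\calN$ to the vertices and to the first $T$ anchors. Its expected length is at most $C\mu^2$, so $H(\mathcal E)\leq C\mu^2L$. The data $\calF_T$ are determined by $\calN$, $\mathcal E$, the anchors, and the positions outside $\calN$. Given $(\calN,X_1)$, these positions and the anchors are independent of $X_{\calN}$. The chain rule thus gives
$$
\sum_{t<T}I(\calH;S^{t+1}\mid z_{t+1},\calF_t)\leq I(X_{\calN};\calF_T\mid\calN)\leq I(X_{\calN};X_1\mid\calN)+H(\mathcal E)\leq C\mu^2L .
$$
Choose $t$ for which the summand is at most $C\mu^2L/T$. Put $\calG=(z,\calF_t)$ and $\calG'=(\calG,S_{-1})$.

For probability measures $P$ and $Q$, the Cauchy--Schwarz inequality and the bound of squared Hellinger distance by relative entropy give
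$$
|\Exp_Pq-\Exp_Qq|^2\leq2(\Exp_Pq^2+\Exp_Qq^2)\KL(P\|Q).
$$
Apply this to the laws of $\calH$ given $\calG'$ and given $\calG$:
$$
\Exp\bigl|\Exp[q\mid\calG']-\Exp[q\mid\calG]\bigr|\leq2\sqrt{\Exp q^2\;I(\calH;S_{-1}\mid\calG)}\leq C\mu\sqrt L\,p^{1+c_1/4}.
$$
Both $\calG$ and $\calG'$ are functions of $(\calX,O)$. By \eqref{eq:piq}, the same bound holds for $\Exp|\pi_{\calG'}-\pi_{\calG}|$. Finally, $|\mathsf h(a)-\mathsf h(b)|\leq\mathsf h(|a-b|)$ and $\mathsf h$ is concave, so
$$
I(S_1;S_{-1}\mid\calG)=\Exp[\mathsf h(\pi_{\calG})-\mathsf h(\pi_{\calG'})]\leq\mathsf h\bigl(\Exp|\pi_{\calG'}-\pi_{\calG}|\bigr)\leq C\mu L^{3/2}p^{1+c_1/4}.
$$
\end{proof}

\begin{theorem}[No localization above the threshold]\label{thm:nothing}
Assume \eqref{eq:standing} and $d\geq(1+\eps)\gamma d_*$. For every $B\in\calB_{n,k}$ and $b\in B$,
$$
\KL(P_{B\setminus\{b\}}\,\|\,P_B)\leq n^{-4c_0}.
$$
Consequently, every estimator $\Bh$, randomized or not, has $\min_{B\in\calB_{n,k}}P_B(\Bh=B)\to0$. If $B$ is uniform on $\calB_{n,k}$, then
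$$
\left|\Exp\frac{|\Bh\cap B|}{k}-\Exp\frac{|\Bh\setminus B|}{n-k}\right|\leq n^{-c_0}.
$$
\end{theorem}

\begin{proof}
Put $N=n-k$, so that $Np\lambda^2\leq1-\eps/3$. Take $t$ from Lemma \ref{lem:decouple}, and regard $z$ as the position of $b$. The entries of $S$ are independent Bernoulli variables with parameter $p$. Turning $b$ into a bot replaces the joint law of $(G,S)$ by the product of its marginals and leaves the other edges unchanged. The divergence to be bounded is therefore $I(S;G)\leq I(S;\calF_t)$.

Let $f$ be the conditional density of $X_1$ given $\calF_t$, and let $J=I(X_1;\calF_t)=\Exp\Ent f<\infty$. Let $\calF^+$ consist of $\calF_t$, $S$, and the $t$ edge indicators between $z$ and the earlier anchors. This is the analogue of $\calF_t$ for the $N+1$ points $X_1,\ldots,X_N,z$. By exchangeability,
\begin{equation}\label{eq:exchange}
J\leq I(X_1;\calF^+)=I(z;\calF^+)\leq I(z;S\mid\calF_t)+T\mathsf h(p).
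\end{equation}
On the other hand, the chain rule and symmetry give
\begin{equation}\label{eq:chain}
I(S;\calF_t)+I(z;S\mid\calF_t)=I(S;z,\calF_t)\leq N\,I(S_1;z,\calF_t)+N\,I(S_1;S_{-1}\mid z,\calF_t).
\end{equation}

Given $(z,\calF_t)$, the variable $S_1$ is Bernoulli with parameter $pu$, where $u=(K*f)(z)\leq1/p$. Its divergence from the Bernoulli law with parameter $p$ is at most
$$
p\phi(u)+\frac{p^2(u-1)^2}{1-p}\leq(1+C/L)\,p\phi(u).
$$
Proposition \ref{prop:sdpi}, with $\eps/4$ in place of $\eps$, now gives $N\,I(S_1;z,\calF_t)\leq J+C\mu p$. When we add \eqref{eq:exchange} and \eqref{eq:chain}, the term $J$ cancels:
$$
I(S;\calF_t)\leq T\mathsf h(p)+C\mu p+C\mu^2L^{3/2}p^{c_1/4}\leq n^{-4c_0}.
$$

By Pinsker's inequality, two botnets that differ by one swap give laws within total variation distance $n^{-c_0}$. There is a family of at least $n/2$ botnets that pairwise differ by one swap. One of them is recovered with probability at most $2/n+n^{-c_0}$. For the last claim, choose uniformly a set $B'$ of size $k-1$ and distinct vertices $b,v\notin B'$. The two expectations are the averages of $P_{B'\cup\{b\}}(b\in\Bh)$ and $P_{B'\cup\{v\}}(b\in\Bh)$.
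\end{proof}

\paragraph{Long paths in place of triangles.}
Local clustering asks whether two neighbors of a vertex are adjacent. We ask instead whether they are joined by an excess of long paths. Let $V_0\subset V_n$ have $n_0$ vertices, of which $g_0$ are genuine. Let $\ell$ be the least even integer with $(1+\eps/2)^\ell\geq n$. For distinct $u,w\notin V_0$, define
$$
Y_{uw}=\sum_\pi\bar A_\pi,\qquad \bar A_\pi=\prod_{e\in\pi}\bar A_e .
$$
The sum runs over self-avoiding paths from $u$ to $w$ with $\ell$ edges and interior in $V_0$.

To approximate this sum, draw $\lceil ne^\ell\rceil$ independent uniform colorings of $V_0$ with $\ell-1$ colors. A path is colorful if its interior vertices have distinct colors. This has probability $\kappa=(\ell-1)!/(\ell-1)^{\ell-1}\geq e^{-\ell}$. For each coloring, dynamic programming over color sets evaluates the sum over colorful paths \cite{ayz,hs}. Let $\widetilde Y_{uw}$ be the average of these sums divided by $\kappa$. It is computed in time $n^{O(1/\eps)}$.

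Take any number $Y_*\sim g_0^{\ell-1}(p\lambda)^\ell\sqrt d$ and a constant $\tau$. Let $y_{uw}$ be the point of $[-1,1]$ nearest to $\widetilde Y_{uw}/(\tau Y_*)$. Let $\calD$ consist of the positions in $V_0$, the edges within $V_0$, and the colorings. Given $\calD$, we have $y_{uw}=y(\prof_u,\prof_w)$ for a symmetric function $y$ of the profiles $\prof_u=(A_{ui})_{i\in V_0}$.

\begin{lemma}\label{lem:paths}
Suppose $\Theta=g_0^2p\lambda^2/n_0\geq1+\eps/2$. Let $u,w\notin V_0$ be genuine, and let $\tau$ be a sufficiently large constant. With probability at least $1-C_\eps\tau^{-1/4}$,
$$
\Exp\bigl[y_{uw}\Gamma(X_u-X_w)\bigm|\calD\bigr]\geq1/\tau .
$$
\end{lemma}

\begin{proof}
Put $\Xi=\Exp[Y_{uw}\Gamma(X_u-X_w)\mid\calD]$. Paths through a bot have conditional mean zero given the positions. Since $\ell$ is even and $\widehat\Gamma\geq0$,
$$
\Exp\Xi=(1-o(1))g_0^{\ell-1}p^\ell\sum_{\xi\neq0}\widehat K(\xi)^\ell\,\widehat\Gamma(\xi)\geq(2-o(1))Y_* .
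$$

For second moments, consider two paths $\pi\neq\pi'$ whose endpoints are either the same pair $u,w$ or four distinct genuine vertices outside $V_0$. Their intersection is a disjoint union of segments, possibly single vertices. Let $j$ be the number of common edges and $s$ the number of segments that contain no endpoint. There are $j+s$ common interior vertices. The edges that lie on only one path form $2(s+1)$ arcs. The expectation of $\bar A_\pi\bar A_{\pi'}$ given the positions vanishes unless all vertices on these arcs are genuine. For given $s$, there are at most $\ell^2(2\ell^3)^s$ intersection patterns. Each contributes at most
\begin{equation}\label{eq:count}
g_0^{2\ell-2}(n_0/g_0^2)^{j+s}
\end{equation}
nonzero terms. Note that $n_0/g_0^2\leq p$ and $\lambda^{-2}\leq2n^{c_0}$.

Condition on the positions of the endpoints and of the ends of all segments, and then take absolute values. An arc with $a$ edges contributes $p^a(K^{*a}-1)$. By Proposition \ref{prop:kernel}, $\sum_{\xi\neq0}\widehat K^4\leq C\sigma^2\leq1$, so $|K^{*a}-1|\leq\lambda^{a-4}$ for $a\geq4$. A common edge contributes at most $p$ times a convex combination of $K$ and $1$. A segment with $a\geq4$ edges thus contributes at most $2p^a$. The arcs and segments with fewer than four edges have at most $9s+12$ edges in total. We bound each of these edges by $p(K+1)$, expand, and apply Lemma \ref{app:subgraph}. The weight of the pair is at most
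$$
p^{2\ell-j}\lambda^{2\ell-2j}\bigl(\lambda^{-8}n^{o(1)}\bigr)^{s+1}.
$$
After multiplication by \eqref{eq:count}, the dependence on $j$ is $\Theta^{-j}\leq1$. All pairs with $s\geq1$ therefore have total weight at most
\begin{equation}\label{eq:tangled}
\frac{Y_*^2}{d}\sum_{s\geq1}\bigl(p\lambda^{-16}n^{o(1)}\bigr)^s\leq\frac{Y_*^2}{d\sqrt n}.
\end{equation}

Write $\Exp\Xi^2$ using four distinct endpoints. Disjoint pairs of paths contribute at most $(\Exp\Xi)^2$. Since $|\Gamma|\leq3\sqrt d$, \eqref{eq:tangled} gives $\Var\Xi=o(Y_*^2)$.

Now take equal endpoints and $s=0$. The union is a cycle of length $2(\ell-j)\geq4$ with two tails, and there are $j+1$ patterns. Its weight is at most
$$
p^{2\ell-j}\sum_{\xi\neq0}\widehat K(\xi)^{2\ell-2j}\leq Cd\,p^{2\ell-j}\lambda^{2\ell-2j}.
$$
These pairs contribute at most $CY_*^2\sum_j(j+1)\Theta^{-j}$. The pairs $\pi=\pi'$ contribute at most $n_0^{\ell-1}p^\ell\leq Y_*^2n\Theta^{-\ell}\leq Y_*^2$. Thus
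$$
\sum_{\pi,\pi'}|\Exp\bar A_\pi\bar A_{\pi'}|\leq C_\eps Y_*^2 .
$$
In $\widetilde Y_{uw}$, each path has a coefficient with mean one and variance at most $1/n$, independent of the graph. Hence $\Exp(\widetilde Y_{uw}-Y_{uw})^2\leq C_\eps Y_*^2/n$.

By the inequalities of Markov and Chebyshev, with the stated probability,
$$
\Exp[\widetilde Y_{uw}\Gamma(X_u-X_w)\mid\calD]\geq\tfrac32Y_*,\qquad \Exp[\widetilde Y_{uw}^2\mid\calD]\leq\tau^{1/4}Y_*^2 .
$$
On this event, truncation at $\pm\tau Y_*$ has conditional probability at most $\tau^{-7/4}$. By H\"older's inequality, it changes the first expectation by at most $\tau^{1/8}Y_*\|\Gamma\|_4\tau^{-7/16}\leq Y_*/2$.
\end{proof}

\begin{theorem}[Exact localization in polynomial time]\label{thm:poly}
Assume \eqref{eq:standing} and $d\leq(1-\eps)\gamma^2d_*$. There is a randomized estimator $\Bh$, computable in time $n^{O(1/\eps)}$, such that
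$$
\min_{B\in\calB_{n,k}}P_B(\Bh=B)\longrightarrow1 .
$$
\end{theorem}

\begin{proof}
Split $V_n$ at random into $q_0=\lceil20/\eps\rceil$ groups of nearly equal size. Since $n-k\geq1/p$, with high probability each group has genuine fraction $\gamma(1+O(n^{-1/3}))$. We condition on such a split. To classify one group, let $V_1$ be another group and let $V_0$ be the union of the remaining ones. Lemma \ref{lem:paths} applies with $Y_*=(\gamma n_0)^{\ell-1}(p\lambda)^\ell\sqrt d$. Put $m=|V_1|p$. Declare $v$ a bot when
$$
\calT_v=\sum_{u\neq w\in V_1}y_{uw}\bar A_{vu}\bar A_{vw}<\frac{\gamma^2m^2\sigma}{2\tau}.
$$
The hypothesis gives $\gamma^2m\lambda^2\geq c$. Hence $m\gg L$, $\sigma\geq\lambda^2\geq p$, and
\begin{equation}\label{eq:signal}
\gamma^2m^2\sigma\geq cm\sqrt d\gg mL .
\end{equation}
Condition on $\calD$ in the event of Lemma \ref{lem:paths}. We show that each $v$ is misclassified with probability $o(1/n)$.

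Given $X_v=z$, the pairs $(\prof_u,A_{vu})$, $u\in V_1$, are independent. The Hoeffding decomposition splits $\calT_v$ into its conditional mean, a linear part, and a degenerate part. The degenerate kernels are bounded by $4$. Their second moments are at most $p^2$, and at most $4p$ when one argument is fixed. By Lemma \ref{app:quoted}(iii) with $q=3\log n$, the degenerate part is at most $CmL$ in absolute value, with probability at least $1-n^{-3}$. If $v$ is a bot, the other two parts vanish, and \eqref{eq:signal} shows that $v$ is classified correctly.

Let $v$ be genuine. Write $K_z=K(\cdot-z)$ and, for genuine $u,w\in V_1$,
$$
F(\prof,z)=\Exp\bigl[y(\prof,\prof_w)(K_z(X_w)-1)\bigr],\qquad
\Phi(z)=\Exp\bigl[(K_z(X_u)-1)F(\prof_u,z)\bigr].
$$
The conditional mean of $\calT_v$ is $(1+o(1))\gamma^2m^2\Phi(z)$. The linear part is the sum over $u\in V_1$ of the centered variables $\bar A_{vu}F(\prof_u,z)$, with deterministic coefficients at most $3\gamma m$.

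\emph{The linear part.} For fixed $\prof$, we have $F(\prof,\cdot)=K*h-\int h$ for some $|h|\leq1$. Put $a=7\lambda\sqrt L\asymp\sigma$. Suppose $\{F(\prof,\cdot)>a\}$ had volume at least $p^{11}$, and let $f$ be its uniform density. Pinsker's inequality and Proposition \ref{prop:sdpi} would give
$$
a<\int h\,(K*f-1)\leq\sqrt{44\lambda^2L+2p}<a .
$$
The same argument applies to $-F$. Hence $\{|F(\prof,\cdot)|>a\}$ has volume at most $p^{10}$.

Call $z$ regular if $\Prob(|F(\prof_u,z)|>a)\leq p^5$, both for genuine $u$ and for bots $u$. The irregular points have volume at most $2p^5$. For regular $z$, truncate $F$ at $a$ and apply Bernstein's inequality. With probability at least $1-n^{-2}$, the linear part has absolute value at most
$$
C\gamma ma\sqrt{mL}\leq C\lambda\sqrt L\cdot\gamma^2m^2\sigma=o(\gamma^2m^2\sigma).
$$

\emph{The mean.} By the symmetry of $y$ and Lemma \ref{app:balls}(i), regular points $z,z'$ satisfy
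$$
|\Phi(z)-\Phi(z')|=\bigl|\Exp\bigl[(K_z-K_{z'})(X_u)\bigl(F(\prof_u,z)+F(\prof_u,z')\bigr)\bigr]\bigr|\leq Ca\beta|z-z'|+Cp^4 .
$$
By Lemma \ref{app:quoted}(iv), two sets of volume at least $p^3$ are within distance $C\sqrt L$. Apply this to the extreme upper and lower level sets of $\Phi$ among regular points. Since $\beta\sqrt L\to0$, the function $\Phi$ lies in an interval of length $o(\sigma)$ outside a set of volume $3p^3$. As $|\Phi|\leq4$, this interval is within $o(\sigma)$ of
$$
\int\Phi=\Exp\bigl[y_{uw}(K*K-1)(X_u-X_w)\bigr]\geq\sigma/\tau-o(\sigma).
$$
The last inequality uses Proposition \ref{prop:kernel}(iii) and Lemma \ref{lem:paths}. Thus $\calT_v\geq(1-o(1))\gamma^2m^2\sigma/\tau$ with probability $1-o(1/n)$.

A union bound shows that the total error probability is at most $q_0C_\eps\tau^{-1/4}+o(1)$ for each fixed large $\tau$, uniformly in $B$. Let $\tau$ tend to infinity sufficiently slowly.
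\end{proof}

\paragraph{Large botnets.}
When $\gamma$ stays away from one, the edges of the bots add noise to the path counts. We remove it by searching for a set without bots and checking each guess on fresh vertices.

\begin{theorem}[Exact localization up to the threshold]\label{thm:all}
Assume \eqref{eq:standing}, $d/\log^3n\to\infty$, and $d\leq(1-\eps)\gamma d_*$. There is a randomized estimator $\Bh$ such that
$$
\min_{B\in\calB_{n,k}}P_B(\Bh=B)\longrightarrow1 .
$$
\end{theorem}

\begin{proof}
Put $N_*=1/(p\lambda^2)$, so that $n-k\geq(1+\eps)N_*$. Split the vertices into $q_0$ groups as before. To classify one group, reserve another group $V_1$ for validation. From the remaining groups choose a random set $V_0$ of size $\lceil(1+3\eps/4)N_*/\gamma\rceil$. With high probability, $V_0$ has $(1+3\eps/4+o(1))N_*$ genuine vertices and $V_1$ has $g_1\geq(n-k)/(2q_0)$. We condition on such sets. Define
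$$
N_0=\lceil(1+\eps/2)N_*\rceil,\qquad N_1=\lceil\eps N_*/5\rceil,\qquad m=N_1p,\qquad M=2q_0+2 .
$$
Then $m\asymp d/L\gg L^2$.

For $U\subset V_0$ and $v\notin V_0$, consider the law of $N(v)\cap U$ given the positions in $V_0$. Call it $\mathsf P_U$ if $v$ is genuine and $\mathsf Q_U$ if $v$ is a bot. Fix a small $\delta>0$. For a family $\calA$ of subsets of $U$, let $\calA^+$ contain the subsets within Hamming distance $\delta m$ of $\calA$. Changing one element changes a $\mathsf Q_U$-probability by a factor at most $1/p$, so
\begin{equation}\label{eq:Qblow}
\mathsf Q_U(\calA^+)\leq(2n/p)^{\delta m}\mathsf Q_U(\calA)\leq e^{C_\eps\delta d}\,\mathsf Q_U(\calA).
\end{equation}

\emph{Step 1: amplification.} We claim that, with high probability, all $U\subset V_0$ of size $N_1$ and all families $\calA$ satisfy
\begin{equation}\label{eq:Pblow}
\mathsf P_U(\calA)\geq n^{-M}\quad\Longrightarrow\quad\mathsf P_U(\calA^+)\geq1-n^{-M}.
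\end{equation}
The set $N(v)\cap U$ is a function of the coordinates of $z=X_v$ and of the edge indicators from $v$ to $U\cap B$. Resample each of these variables independently with probability $t=\delta'/L$, and let $z'$ be the new position. Except with probability $e^{-cm}$, we have $|z-z'|^2\leq td$. Lemma \ref{app:balls}(i) then gives $\Vol(\ball_z\triangle\ball_{z'})\leq C\sqrt{\delta'}\,p$. For a small constant $\delta'$, this set contains more than $\delta m/2$ genuine points of $V_0$ with probability at most $e^{-cm}$. By Markov's inequality, with high probability a bound of the same form holds conditionally on the positions in $V_0$. This event does not involve $U$. For each $U$, more than $\delta m/2$ bot indicators change with probability at most $e^{-cm}$.

Thus the neighborhood moves from $\calA$ to the complement of $\calA^+$ with probability at most $e^{-cm}$. If \eqref{eq:Pblow} failed, Lemma \ref{app:quoted}(v) would bound this probability below by $n^{-4M/t}=e^{-O(L^2)}$. This contradicts $m\gg L^2$.

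\emph{Step 2: a list of tests.} Consider all disjoint $U_0,U_1\subset V_0$, of sizes $N_0,N_1$, whose union induces a graph that has positive probability in the model without bots. For each such pair, draw $n$ independent configurations $X^1,\ldots,X^n$ from the conditional law of the positions given this induced graph, computed in that model. Define
$$
H_i(S)=\sum_{u\neq w\in S}\Gamma(X^i_u-X^i_w),\qquad
\calA_i=\Bigl\{S\subset U_1:\ |S|\leq2m,\ H_i(S)\geq\frac{m^2\sigma}{20\tau^2}\Bigr\}.
$$
Keep $(U_1,\calA_i)$ in the list if $\mathsf Q_{U_1}(\calA_i)\leq e^{-c_2d}$, for a constant $c_2=c_2(\eps,\tau)>0$ chosen next. We show that the list is likely to contain a test with $\mathsf P_{U_1}(\calA_i)\geq1/n$. For this purpose, fix one pair $U_0,U_1$ without bots, and let $X^0$ be its true configuration. Given the induced graph, $X^0,\ldots,X^n$ are independent and identically distributed. In particular, each $X^i$ is marginally uniform.

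For fixed $S$ with $|S|\leq2m$,
$$
\sqrt d\,H_i(S)=\sum_{l=1}^d\sum_{j\neq0}j^{-4}\Bigl(\Bigl|\sum_{u\in S}e^{2\pi\mathrm i jX^i_{ul}}\Bigr|^2-|S|\Bigr).
$$
The $d$ outer summands are independent and centered. By Hoeffding's inequality, their subexponential norms are at most $Cm$. Membership in $\calA_i$ requires their sum to be at least $cmd$. Bernstein's inequality gives $\Exp\mathsf Q_{U_1}(\calA_i)\leq e^{-2c_2d}$ for a suitable $c_2$. With high probability, all $n$ tests from this pair are kept.

For matrices indexed by $U_1$, let $\langle\cdot,\cdot\rangle$ be the average of entrywise products off the diagonal. Let $\Gamma^i$ have entries $\Gamma(X^i_u-X^i_w)$, and let $y$ be the matrix of Lemma \ref{lem:paths} built from $U_0$. Call $i\in\{0,\ldots,n\}$ good if
$$
\langle y,\Gamma^i\rangle\geq\frac1{2\tau},\qquad\|\Gamma^i\|^2\leq3,\qquad|\langle1,\Gamma^i\rangle|\leq\sigma^2 .
$$
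For $i=0$, these are U-statistics with variance $O(1/N_1)=o(\sigma^4)$ given the data of $U_0$. Thus $0$ is good with probability at least $1-C_\eps\tau^{-1/4}-o(1)$.

Call a good index $i$ isolated if $\langle\Gamma^i,\Gamma^{j}\rangle<1/(8\tau^2)$ for every other good $j$. If there are $s$ isolated indices, then $\|y\|\leq1$ gives
$$
\frac{s^2}{4\tau^2}\leq\Bigl\|\sum_{i\text{ isolated}}\Gamma^i\Bigr\|^2\leq3s+\frac{s^2}{8\tau^2}.
$$
Hence $s\leq24\tau^2$. By exchangeability, $0$ is isolated with probability $o(1)$. We may therefore assume that some good $i\geq1$ has $\langle\Gamma^i,\Gamma^0\rangle\geq1/(8\tau^2)$.

Let $R_{uw}=(K*K-1)(X_u-X_w)$. By Proposition \ref{prop:kernel}(iii), $\|R-\sigma\Gamma^0\|=o(\sigma)$ with high probability. The mean of $H_i$ under $\mathsf P_{U_1}$ is then
$$
N_1(N_1-1)p^2\langle\Gamma^i,1+R\rangle\geq(1-o(1))\frac{m^2\sigma}{8\tau^2}.
$$
With high probability $\mathsf P_{U_1}(|S|>2m)\leq e^{-m/4}$, and always $|H_i(S)|\leq3|S|^2\sqrt d$. It follows that $\mathsf P_{U_1}(\calA_i)\geq c\lambda^2\geq1/n$.

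\emph{Step 3: selection.} Choose $\delta$ so small that \eqref{eq:Qblow} gives $\mathsf Q_U(\calA^{++})\leq e^{-c_2d/2}$ for every listed test $(U,\calA)$. Say that the test accepts $v\in V_1$ if $N(v)\cap U\in\calA^+$. Select a test that accepts the most vertices. By Step 2 and \eqref{eq:Pblow}, some test accepts all $g_1$ genuine vertices of $V_1$, except with probability $C_\eps\tau^{-1/4}+o(1)$.

Given the list and the positions in $V_0$, the vertices of $V_1$ are accepted independently. A test with $\mathsf P_U(\calA^+)<n^{-M}$ accepts at least $g_1$ of them with probability at most $n^{(1-M)g_1}$. The list has at most $n^{N_0+N_1+1}\leq n^{2q_0g_1}$ entries. By a union bound, we may assume that the selected test has $\mathsf P_U(\calA^+)\geq n^{-M}$. Then \eqref{eq:Pblow} gives $\mathsf P_U(\calA^{++})\geq1-n^{-M}$.

Declare a vertex $v$ of the group to be classified genuine exactly when $N(v)\cap U\in\calA^{++}$. Its edges played no part in the selection, so it is misclassified with probability at most $n^{-M}$. Take a union bound over vertices and groups, and let $\tau$ tend to infinity sufficiently slowly.
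\end{proof}

For small botnets, the same threshold governs detection. The worst-case risk of a test $\psi$ is $P_0(\psi=1)+\max_{B\in\calB_{n,k}}P_B(\psi=0)$.

\begin{corollary}[Detection of small botnets]
Assume \eqref{eq:standing} and $1\leq k\leq n^{c_0}$. If $d\leq(1-\eps)d_*$, a randomized polynomial-time test has worst-case risk tending to zero. If $d\geq(1+\eps)d_*$, every test has worst-case risk at least $1-o(1)$.
\end{corollary}

\begin{proof}
Run the rule of Theorem \ref{thm:poly} with $\eps/2$ in place of $\eps$ and with $\gamma=1$. The latter choice changes $Y_*$ and the threshold by factors $1+o(1)$. The proof applies under both $P_0$ and $P_B$, so we may reject when $\Bh\neq\varnothing$. For the converse, add the bots one at a time. Theorem \ref{thm:nothing} bounds the total variation distance between $P_0$ and $P_B$ by $kn^{-2c_0}\to0$.
\end{proof}

\section{Discussion}
Under \eqref{eq:standing}, Lemma \ref{app:subgraph} shows that a given vertex lies in a triangle with probability at most $n^2p^{3-o(1)}\to0$. Almost all local clustering coefficients are then zero, for bots and genuine vertices alike. Even so, if $d/\log^3n\to\infty$, every label can be recovered below $(1-\eps)\gamma d_*$, while above $(1+\eps)\gamma d_*$ no rule beats guessing. The threshold is the Kesten--Stigum relation $\gamma\mu\lambda^2=1$ for the graph of genuine vertices. The constant $90/\pi^4=1/\sum_{j\geq1}j^{-4}$ is the share of the variance of squared distance on the circle that is carried by the first harmonic.

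If $\gamma$ stays away from one, our efficient rule does not reach the interval $\gamma^2d_*<d<\gamma d_*$. In view of \cite{lkz,bly}, we conjecture that localization there is computationally hard, but we prove no hardness result. The exponent $c_0$ has not been optimized, and we make no claim for denser graphs. Growing dimensions of order at most $\log^2n$, and the critical window itself, are also outside our results.

\section*{Data availability}
This work is theoretical and uses no data.

\appendix
\section{Auxiliary bounds and geometric facts}
Besides the classical inequalities of Chernoff, Hoeffding, Bernstein, and Pinsker \cite{blm}, we use the following published results.

\begin{lemma}[Quoted inequalities]\label{app:quoted}
(i) Every density $g$ on $\TT$ satisfies $\sum_{j\geq1}|\widehat g(j)|^2/j\leq\Ent g$. This is the dual form of the Lebedev--Milin inequality $\log\int e^h-\int h\leq\sum_{j\geq1}j|\widehat h(j)|^2$ \cite{ops}.

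(ii) If $q\geq2$, $b\in\RR$, and $Y$ is a centered real random variable, then $\|b+Y\|_q^2\leq b^2+(q-1)\|Y\|_q^2$ \cite{rio}.

(iii) Let $Z_u$ be independent. Let the kernels $h_{uw}(x,x')=h_{wu}(x',x)$ have mean zero in each argument when the other is fixed. Suppose $|h_{uw}|\leq b_1$, $\sup_{u,x}\sum_w\Exp h_{uw}(x,Z_w)^2\leq b_2^2$, and $\sum_{u\neq w}\Exp h_{uw}^2\leq b_3^2$. Then, for $q\geq2$,
$$
\Bigl\|\sum_{u\neq w}h_{uw}(Z_u,Z_w)\Bigr\|_q\leq C\bigl(q^2b_1+q^{3/2}b_2+qb_3\bigr).
$$
This is the moment bound of \cite{glz}, combined with decoupling \cite{dlpg}.

(iv) Two subsets of $\TT^d$ of volume at least $\alpha\in(0,\frac12]$ are within distance $C\sqrt{\log(1/\alpha)}$. This is Gaussian concentration \cite{blm}, transported by the coordinatewise normal distribution function.

(v) In a product probability space, obtain $x'$ from $x$ by resampling each coordinate independently with probability $t$. If $\calA$ and $\calA'$ have probability at least $\alpha$, then $\Prob(x\in\calA,\,x'\in\calA')\geq\alpha^{4/t}$ \cite{mos}.
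\end{lemma}

\begin{lemma}[Perturbation of entropy]\label{app:phi}
Let $u,v\geq0$. Then (i) $\phi(u)\leq(1+\eps)\phi(v)+C_\eps(u-v)^2$. If $\frac12\leq v\leq2$, then also (ii) $\phi(u)\leq(1+\eps)\phi(v)+C_\eps v\phi(u/v)$.
\end{lemma}

\begin{proof}
Choose $\delta\in(0,1)$ with $(1+\eps)\phi(\delta)\geq1$. Suppose $v<\delta$. If $u\leq e$, then $\phi(u)\leq1\leq(1+\eps)\phi(v)$. If $u>e$, then $\phi(u)\leq(u-v)^2$. For $v\geq\delta$, use
$$
\phi(u)=\phi(v)+(u-v)\log v+v\phi(u/v).
$$
Here $\log^2v\leq C_\delta\phi(v)$ and $v\phi(u/v)\leq(u-v)^2/\delta$, so Young's inequality proves (i). For (ii), note that $(u-v)^2\leq Cv\phi(u/v)$ when $u\leq10$, and $\phi(u)\leq Cv\phi(u/v)$ when $u>10$.
\end{proof}

\begin{lemma}[Weighted Fourier bound]\label{app:level}
Let $f\leq e^t$ be a density on $\TT^d$, and let $0<a\leq\frac12$. Then $\|f-1\|_2^2\leq2e^t\Ent f$, and
$$
\sum_\xi\theta_a(\xi)^2|\widehat f(\xi)|^2\leq e^{8a^2t},\qquad
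\sum_{\xi\neq0}\theta_a(\xi)^2|\widehat f(\xi)|^2\leq16a^2e^{8a^2t}\Ent f .
$$
\end{lemma}

\begin{proof}
Let $\mathsf T$ be the Fourier multiplier $\theta_a$, and put $s=4a^2$. In dimension one, the Cauchy--Schwarz inequality gives $\|\mathsf Th-\int h\|_\infty\leq2a\|h-\int h\|_2$. By Lemma \ref{app:quoted}(ii), $\mathsf T$ is a contraction from $L^2$ to $L^{1+1/s}$ on real functions. Minkowski's integral inequality extends this to dimension $d$. By duality,
$$
\|\mathsf Tf\|_2\leq\|f\|_{1+s}\leq\int f^{1+s}\leq e^{st},
$$
which is the first displayed bound. Comparing second derivatives gives
$$
u^{1+s}-1-(1+s)(u-1)\leq2se^{st}\phi(u)\qquad\text{for }0\leq u\leq e^t .
$$
Thus $\int f^{1+s}-1\leq2se^{st}\Ent f$, and $\|\mathsf Tf\|_2^2-1\leq4se^{2st}\Ent f$. The case $s=1$ of the former inequality is the bound on $\|f-1\|_2$.
\end{proof}

\begin{lemma}[Overlap of two balls]\label{app:balls}
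(i) For every $h\in\TT^d$, one has $\|K(\cdot-h)-K\|_1\leq C\beta|h|$.

(ii) There is an absolute constant $c_1\in(0,1)$ such that $\Vol(\ball_0\cap\ball_h)\leq p^{1+c_1}$ whenever $|h|\geq e^{-7}\sqrt d$.
\end{lemma}

\begin{proof}
For (i), the triangle inequality reduces the claim to $|h|\leq1$. Let $U$ be uniform on $\ball_0$. The slack $s=r^2-|U|^2$ has density at most $C\Lambda/\sqrt d\leq C\beta$, by the proof of Proposition \ref{prop:kernel}. The point $U+h$ can leave the ball only if $2\langle U,h\rangle+|h|^2>s$. Given the absolute values of the coordinates of $U$, their signs are independent and uniform. The conditional probability of leaving is thus at most $\min\{1,2|h|^2/s^2\}$. Integrating over $s$ proves (i).

For (ii), Markov's inequality gives
$$
\Vol(\ball_0\cap\ball_h)\leq e^{\beta r^2}\prod_{l=1}^d\int_{\TT}e^{-\beta(|t|^2+|t-h_l|^2)/2}\,dt .
$$
For uniform $t$,
$$
\Var(|t|^2+|t-h_l|^2)=\tfrac4{180}-\Var(|t|^2-|t-h_l|^2)\leq\tfrac4{180}-ch_l^2,
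$$
as one sees from the first Fourier coefficient of the difference. Expansion to second order in $\beta$ bounds the $l$th integral by $Z(\beta)\exp(-c\beta^2h_l^2+C\beta^3)$. The volume is therefore at most $p\Lambda\exp(-c\beta^2|h|^2+C\beta^3d)$. Now use $\beta^2d\sim360L$ and $\beta\to0$.
\end{proof}

\begin{lemma}[Subgraph probabilities]\label{app:subgraph}
Uniformly over simple graphs $\mathsf H$ with $j$ edges and maximum degree at most four,
$$
\Exp\prod_{\{u,w\}\in\mathsf H}K(X_u-X_w)\leq p^{-o(1)j}.
$$
\end{lemma}

\begin{proof}
Since $K\leq\Lambda W$, the expectation is at most $\Lambda^jZ_{\mathsf H}^d$. Here $Z_{\mathsf H}=\Exp\prod w_\beta(t_u-t_w)$ for independent uniform $t_u\in\TT$. Write each factor as $1+(w_\beta-1)$ and expand over edge sets. A set with a vertex of degree one contributes zero. In every other nonempty set, each component has at least three edges. There are at most $jC^s$ connected sets of $s$ edges, and $|w_\beta-1|\leq\beta$. Hence
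$$
Z_{\mathsf H}\leq\exp\Bigl(j\sum_{s\geq3}(C\beta)^s\Bigr)\leq e^{C\beta^3j}.
$$
Finally, $\Lambda e^{C\beta^3d}=p^{-o(1)}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{penrose} M. Penrose, \emph{Random Geometric Graphs} (Oxford University Press, 2003).
\bibitem{bder} S. Bubeck, J. Ding, R. Eldan, and M. Z. R\'acz, Testing for high-dimensional geometry in random graphs, Random Struct. Algorithms \textbf{49}, 503 (2016).
\bibitem{bet} G. Bet, K. Bogerd, R. M. Castro, and R. van der Hofstad, Detecting a botnet in a network, arXiv:2005.10650.
\bibitem{source} L. Di Persio, G. Bet, and Y. Outaleb, Local clustering tests and botnet localization in sparse random geometric networks, arXiv:2611.26487.
\bibitem{lmsy} S. Liu, S. Mohanty, T. Schramm, and E. Yang, Testing thresholds for high-dimensional sparse random geometric graphs, arXiv:2111.11316.
\bibitem{du} H. Du, C. Mao, N. Sun, Y. Wu, and J. Xu, Sharp detection thresholds for random geometric graphs with polynomial average degrees, arXiv:2610.08517.
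\bibitem{baguley} S. Baguley, A. G\"obel, M. Pappik, and L. Schiller, Testing thresholds and spectral properties of high-dimensional random toroidal graphs via Edgeworth-style expansions, arXiv:2502.18346.
\bibitem{maozhang} C. Mao and S. Zhang, Impossibility of latent inner product recovery via rate distortion, in \emph{Proc. Allerton Conference} (2024).
\bibitem{fz} M. Fernandez V and Y. Zhu, Spectral concentration and recovery in sparse high-dimensional random geometric graphs, arXiv:2607.14304.
\bibitem{bly} J. Bok, S. Li, and S. H. Yu, Detection of local geometry in random graphs: information-theoretic and computational limits, arXiv:2603.24545.
\bibitem{soh} A. Silber, M. Oren-Loberman, and W. Huleihel, Testing for a hidden geometry in random graphs, arXiv:2606.16715.
\bibitem{lkz} T. Lesieur, F. Krzakala, and L. Zdeborov\'a, Constrained low-rank matrix estimation: phase transitions, approximate message passing and applications, arXiv:1701.00858.
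\bibitem{ekps} W. Evans, C. Kenyon, Y. Peres, and L. J. Schulman, Broadcasting on trees and the Ising model, Ann. Appl. Probab. \textbf{10}, 410 (2000).
\bibitem{montanari} A. Montanari, Estimating random variables from random sparse observations, Eur. Trans. Telecommun. \textbf{19}, 385 (2008).
\bibitem{mns} E. Mossel, J. Neeman, and A. Sly, A proof of the block model threshold conjecture, Combinatorica \textbf{38}, 665 (2018).
\bibitem{hs} S. B. Hopkins and D. Steurer, Efficient Bayesian estimation from few samples: community detection and related problems, in \emph{Proc. FOCS} (2017).
\bibitem{ayz} N. Alon, R. Yuster, and U. Zwick, Color-coding, J. ACM \textbf{42}, 844 (1995).
\bibitem{mos} E. Mossel, K. Oleszkiewicz, and A. Sen, On reverse hypercontractivity, Geom. Funct. Anal. \textbf{23}, 1062 (2013).
\bibitem{lvv} J. Liu, R. van Handel, and S. Verd\'u, Second-order converses via reverse hypercontractivity, Math. Stat. Learn. \textbf{2}, 103 (2019).
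\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities} (Oxford University Press, 2013).
\bibitem{ops} B. Osgood, R. Phillips, and P. Sarnak, Extremals of determinants of Laplacians, J. Funct. Anal. \textbf{80}, 148 (1988).
\bibitem{rio} E. Rio, Moment inequalities for sums of dependent random variables under projective conditions, J. Theoret. Probab. \textbf{22}, 146 (2009).
\bibitem{glz} E. Gin\'e, R. Lata{\l}a, and J. Zinn, Exponential and moment inequalities for U-statistics, in \emph{High Dimensional Probability II} (Birkh\"auser, 2000).
\bibitem{dlpg} V. H. de la Pe\~na and E. Gin\'e, \emph{Decoupling: From Dependence to Independence} (Springer, 1999).
\end{thebibliography}

\end{document}
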